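# A Short Proof of Haussler's Theorem on Uniform Convergence of Empirical Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Haussler's decision theoretic extension of the PAC model rests on a bound, in terms of random covering numbers, for the probability that some function in a class has an empirical mean far from its true mean. We prove this bound in its full form, including the truncation inside the expectation and the sharper exponent for classes with finite restrictions. The proof estimates the mean of one bounded random variable in two ways and invokes no concentration inequality. It also improves the constants, and needs covers only on a sample of the original length.

## 1 Introduction

A learner that picks a hypothesis by its observed loss needs the observed losses of all hypotheses to be accurate at once. The main theorem of Haussler [6], which builds on work of Pollard [12], provides this guarantee for bounded losses. Accuracy is measured by the relative distance

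$$d_\nu(r,s)=\frac{|r-s|}{\nu+r+s},\qquad r,s\ge 0,\quad \nu>0.$$

The sample size bounds in [6] for neural nets and for classes of finite pseudo dimension are derived from this theorem. Here we give it a simpler proof.

### 1.1 Summary of the method

Toss a fair coin for each point of the sample. Keep the point on heads and redraw it on tails. The new sample is independent of the tosses.

Suppose that some function $f$ had too large an average on the original sample. Then large values of $f$ in the new sample suggest heads, and a gambler who bets on each toss in proportion to $f$ tends to make a large profit. If the average was too small, the gambler bets on tails instead. On the other hand, once the new sample is fixed, each fixed betting strategy is fair. A class with a small cover offers few essentially different strategies, so large profits are rare.

The two halves of this argument are Lemmas 1 and 2. Apart from elementary algebra, the only estimate they use is $1+x\le e^x$.

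### 1.2 Discussion of related work

The proof in [6] follows the double sample method of Vapnik and Chervonenkis [15]. Chebyshev's inequality and the triangle inequality for $d_\nu$ reduce the problem to comparing two samples, with small sample sizes treated separately. Hoeffding's inequality and an optimization then control random swaps between the samples. Finally, covers are handled through an auxiliary pseudo metric, which is compared with the $L^1$ metric. The textbook account in [5, Theorem 11.6] also uses a second sample, Chebyshev's inequality and Hoeffding's inequality. It gives an untruncated bound with covers on a single sample. A related inequality is proved in [1].

Later work has shortened parts of this scheme. Zhivotovskiy and Hanneke [18] use linear expressions in place of ratios, together with the offset Rademacher processes of [9]. Their symmetrization for tail probabilities keeps the Chebyshev step. Csikós and Mustafa [3] avoid symmetrization for finite set systems, where they obtain sample size bounds up to a constant factor. Panchenko [10] and Portier [13] pass to the double sample by Jensen's inequality. Portier's short proof of relative deviation bounds uses a convexity lemma for the normalized deviation, random swaps and a sub-Gaussian estimate, with separate arguments for the two tails. It gives bounds in terms of shatter coefficients rather than $L^1$ covering numbers, and it does not give the truncation.

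Our proof has no step comparing two empirical means and no sub-Gaussian estimate. One calculation handles both tails, the truncation and all sample sizes.

Two of its ingredients are known. The joint distribution of the old sample, the coins and the new sample is that obtained from one column of the supersample of Steinke and Zakynthinou [14]. Wang and Mao [17, Section 4] use such a column to bound expected generalization error. The use of a gambler's capital to bound probabilities goes back to Ville [16]; see [7] for an application to learning. The mean of the largest capital over a class of strategies is a Shtarkov sum, and Lemma 2 is a routine covering estimate for such sums (see [2, Chapter 9], and [4] for their connection with risk bounds). The step that we have not found in earlier work is Lemma 1, in which the distance $d_\nu$ arises directly from the mean of the *reciprocal* of the capital.

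### 1.3 Notation and organization

Throughout, $P$ is a probability measure on a set $S$, and $\mathbf F$ is a nonempty class of functions from $S$ into $[0,M]$, where $M>0$. A *random sample* consists of independent draws from $P$. We write $\mathbf E(f)$ for the mean of $f$ under $P$. For $\bar\xi=(\xi_1,\ldots,\xi_n)\in S^n$, let

$$\hat{\mathbf E}_{\bar\xi}(f)=\frac1n\sum_{i=1}^n f(\xi_i),\qquad \mathbf F_{|\bar\xi}=\{(f(\xi_1),\ldots,f(\xi_n)):f\in\mathbf F\}.$$

For $\epsilon\ge0$, an *$\epsilon$-cover* of $U\subseteq\mathbb R^n$ is a finite set $C\subseteq\mathbb R^n$ such that each $\bar u\in U$ satisfies $\frac1n\sum_i|u_i-v_i|\le\epsilon$ for some $\bar v\in C$. The least size of an $\epsilon$-cover is denoted by $\mathcal N(\epsilon,U)$, and is $\infty$ if there is none. In particular, $\mathcal N(0,U)=|U|$.

Section 2 states the bounds and Section 3 proves them. As in [6], we assume that $\mathbf F$ is *permissible*. This condition concerns only measurability and is discussed in the Appendix.

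## 2 Bounds on uniform convergence of empirical estimates

Fix $\nu>0$, $0<\alpha<1$ and $m\ge1$. Call a sample $\bar\xi\in S^m$ *bad* if

$$d_\nu(\hat{\mathbf E}_{\bar\xi}(f),\mathbf E(f))>\alpha\quad\text{for some } f\in\mathbf F.$$

Let $p(\alpha,\nu,m)$ be the probability that a random sample of length $m$ is bad.

**Theorem 1 (Haussler [6])** *Suppose that $\mathbf F$ is permissible, and let $\bar\xi\in S^m$ and $\bar\zeta\in S^{2m}$ be random samples. Then*

$$p(\alpha,\nu,m)\le 2\,\mathbf E\min\left(2\mathcal N(\alpha\nu/8,\mathbf F_{|\bar\zeta})\,e^{-\alpha^2\nu m/(8M)},\,1\right).\tag{1}$$

*When $\mathbf F_{|\bar\zeta}$ is always finite,*

$$p(\alpha,\nu,m)\le 2\,\mathbf E\min\left(2|\mathbf F_{|\bar\zeta}|\,e^{-\alpha^2\nu m/(2M)},\,1\right).\tag{2}$$

*In terms of a single sample,*

$$p(\alpha,\nu,m)\le 4\,\mathbf E\left(\mathcal N(\alpha\nu/8,\mathbf F_{|\bar\xi})\right)e^{-\alpha^2\nu m/(16M)}.\tag{3}$$

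Bounds (1) and (2) form Theorem 12 of [6], and (3) is the corollary that appears there as Theorem 2. We obtain all three from the following stronger statement.

**Theorem 2** *Suppose that $\mathbf F$ is permissible, and let $\bar\xi\in S^m$ be a random sample. Then*

$$p(\alpha,\nu,m)\le \frac43\,\mathbf E\min\left(2\mathcal N(\alpha\nu/4,\mathbf F_{|\bar\xi})\exp\left(-\frac{\alpha^2\nu m}{4(1+\alpha)M}\right),\,1\right)\tag{4}$$

*and*

$$p(\alpha,\nu,m)\le \frac43\,\mathbf E\min\left(2|\mathbf F_{|\bar\xi}|\exp\left(-\frac{\alpha^2\nu m}{2(1-\alpha^2)M}\right),\,1\right).\tag{5}$$

To deduce Theorem 1, take $\bar\xi$ to be the first half of $\bar\zeta$. Deleting the last $m$ coordinates turns an $\epsilon$-cover of $\mathbf F_{|\bar\zeta}$ into a $2\epsilon$-cover of $\mathbf F_{|\bar\xi}$. Hence

$$\mathcal N(\alpha\nu/4,\mathbf F_{|\bar\xi})\le\mathcal N(\alpha\nu/8,\mathbf F_{|\bar\zeta})\qquad\text{and}\qquad|\mathbf F_{|\bar\xi}|\le|\mathbf F_{|\bar\zeta}|.$$

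Since $4(1+\alpha)\le8$ and $2(1-\alpha^2)\le 2$, bounds (4) and (5) imply (1) and (2). Bound (3) follows from (4) by dropping the minimum and weakening the constants.

## 3 Proof of the main theorem

We now prove Theorem 2. Dividing the functions, the parameter $\nu$ and the covering radius by $M$ changes neither side of (4) or (5), so we assume that $M=1$.

**Definition 1** *Let $\bar\xi\in S^m$ be a random sample, and let $\sigma_1,\ldots,\sigma_m$ be independent uniform signs in $\{-1,1\}$, independent of $\bar\xi$. Put $\eta_i=\xi_i$ if $\sigma_i=1$, and let $\eta_i$ be a fresh independent draw from $P$ if $\sigma_i=-1$. Define*

$$W=\sup_{f\in\mathbf F,\ a=\pm\alpha}\ \prod_{i=1}^m\bigl(1+a\sigma_i f(\eta_i)\bigr),\qquad K=\exp\left(\frac{\alpha^2\nu m}{2(1-\alpha^2)}\right),\qquad Z=\min(W/K,\,1).$$

For each value of $\bar\sigma$, the sample $\bar\eta$ has distribution $P^m$. Thus $\bar\eta$ is a random sample independent of $\bar\sigma$. We bound the mean of $Z$ from below by fixing $\bar\xi$, and from above by fixing $\bar\eta$.

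**Lemma 1** *If $\bar\xi$ is bad, then $\mathbf E(Z\mid\bar\xi)\ge3/4$.*

Proof. Fix a bad sample $\bar\xi$. Choose $f\in\mathbf F$ such that $r=\hat{\mathbf E}_{\bar\xi}(f)$ and $s=\mathbf E(f)$ satisfy $|r-s|>\alpha(\nu+r+s)$. Let $a=\pm\alpha$ have the sign of $r-s$, so that

$$a(r-s)-a^2(r+s)>\alpha^2\nu.\tag{6}$$

Put $w=\prod_i(1+a\sigma_if(\eta_i))$, and note that $0<w\le W$.

For $|b|<1$ and $0\le t\le1$ we have

$$\frac1{1+bt}\le1-\frac{bt}{1+b},$$

because the left side is convex in $t$ and the two sides agree at $t=0$ and $t=1$. Given $\bar\xi$, the pairs $(\sigma_i,\eta_i)$ are independent. Using the last inequality with $b=a$ and $b=-a$, then $1+x\le e^x$, and finally (6), we get

$$\begin{aligned}
\mathbf E(1/w\mid\bar\xi)
&=\prod_{i=1}^m\left(\frac12\cdot\frac1{1+af(\xi_i)}+\frac12\,\mathbf E\left(\frac1{1-af}\right)\right)\\
&\le\prod_{i=1}^m\left(1-\frac{af(\xi_i)}{2(1+a)}+\frac{as}{2(1-a)}\right)\\
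&\le\exp\left(-m\,\frac{a(r-s)-a^2(r+s)}{2(1-a^2)}\right)\ \le\ \frac1K.
\end{aligned}$$

For $x>0$ we have $\min(x,1)\ge1-1/(4x)$, since $(2x-1)^2\ge0$. Taking $x=w/K$ gives

$$\mathbf E(Z\mid\bar\xi)\ge1-\frac K4\,\mathbf E(1/w\mid\bar\xi)\ge\frac34.\qquad\square$$

**Lemma 2** *For every $\bar\eta$ and every $\epsilon\ge0$,*

$$\mathbf E(W\mid\bar\eta)\le2\,\mathcal N(\epsilon,\mathbf F_{|\bar\eta})\,e^{\alpha\epsilon m/(1-\alpha)}.$$

Proof. We may assume that the covering number is finite. Let $C$ be a smallest $\epsilon$-cover of $\mathbf F_{|\bar\eta}$. Moving each coordinate to the nearest point of $[0,1]$ preserves the covering property, so we take $C\subseteq[0,1]^m$. For $u,v\in[0,1]$ and $b=\pm\alpha$,

$$\frac{1+bu}{1+bv}=1+\frac{b(u-v)}{1+bv}\le e^{\alpha|u-v|/(1-\alpha)}.$$

Apply this in each coordinate to a vector in $\mathbf F_{|\bar\eta}$ and its nearest point in $C$. It follows that

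$$W\le e^{\alpha\epsilon m/(1-\alpha)}\sum_{\bar v\in C}\ \sum_{a=\pm\alpha}\ \prod_{i=1}^m(1+a\sigma_iv_i).$$

Given $\bar\eta$, the signs are independent with mean zero. So each of the $2|C|$ products has conditional mean $1$. $\square$

Proof of Theorem 2. Since $Z\ge0$, Lemma 1 gives $\frac34\,p(\alpha,\nu,m)\le\mathbf E(Z)$. Since $Z\le W/K$ and $Z\le1$, Lemma 2 gives

$$\mathbf E(Z)=\mathbf E\bigl(\mathbf E(Z\mid\bar\eta)\bigr)\le\mathbf E\min\left(2\,\mathcal N(\epsilon,\mathbf F_{|\bar\eta})\,e^{\alpha\epsilon m/(1-\alpha)}/K,\ 1\right).$$

The samples $\bar\eta$ and $\bar\xi$ have the same distribution. The choice $\epsilon=0$ therefore proves (5). The choice $\epsilon=\alpha\nu/4$ proves (4), because

$$\frac1{2(1-\alpha^2)}-\frac1{4(1-\alpha)}=\frac1{4(1+\alpha)}.\qquad\square$$

## 4 Conclusion

All three bounds of Haussler's theorem follow from conditioning one random variable on each of two overlapping samples. The proof never uses the fact that $d_\nu$ is a metric, and the bound for finite restrictions is simply the case of covering radius zero. Theorem 2 can be substituted for Theorem 1 in the learning applications of [6].

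We do not claim that the constants in Theorem 2 are best possible. Like the original proof, ours uses a cover at only one scale, so it does not give the logarithmic savings in sample size that chaining provides for classes of finite pseudo dimension [8].

## 5 Appendix: measurability for permissible classes

Let $\mathcal A$ be the $\sigma$-algebra on which $P$ is defined. Following [6], the class $\mathbf F$ is *permissible* if $\mathbf F=\{f(\cdot,t):t\in T\}$, where $T$ is a Borel subset of a compact metric space and $f$ is $\mathcal A\times\mathcal B(T)$-measurable.

We use the measurable projection theorem (see [11, Appendix C]). It states that for such a set $T$ and any measurable space $(\Omega,\mathcal C)$, the projection onto $\Omega$ of a set in $\mathcal C\times\mathcal B(T)$ is measurable for the completion of every probability measure on $\mathcal C$.

The map $t\mapsto\mathbf E(f(\cdot,t))$ is Borel by Fubini's theorem, so the set of bad samples is a projection of this kind. For fixed $\bar\sigma$ and real $c$, the set $\{\bar\eta:W>c\}$ is a union of two such projections. Hence $W$ and $Z$ are measurable once the measures are completed, and Fubini's theorem justifies both conditionings in Section 3. The function in Lemma 1 and the cover in Lemma 2 serve only to prove inequalities at a fixed sample, so neither has to be chosen measurably.

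Finally, the covering numbers themselves need not be measurable. The proof bounds $p(\alpha,\nu,m)$ by $\frac43$ times the mean of the measurable function $\mathbf E(Z\mid\bar\eta)$, and all later comparisons are pointwise. Thus (1)–(5) hold with inner expectations on the right, and therefore also with outer expectations or with any measurable upper bound on the covering numbers.
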